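# A Determinant Law for the Covering Numbers of Diffusion Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The uniform covering numbers of a heat kernel class are shown to be given by a Fredholm determinant, maximized over data distributions, up to a change of scale whose optimal order is determined. On a closed $d$-dimensional manifold of non-negative Ricci curvature and volume $V$, the change of scale at accuracy $\epsilon$ is an absolute constant times $\sqrt{d\log 3d+\log(1+V\epsilon^2)}$, and neither term can be improved. The bounds hold for every diffusion time and every accuracy, require no bound on the eigenfunctions, and contain no constant depending on the manifold. They extend to Dirichlet and Neumann conditions and, with an additional geometric term, to arbitrary curvature. In particular, they apply to the multinomial simplex without any rounding of its corners.

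**Keywords:** Heat kernel, covering numbers, optimal design, Gaussian processes, information geometry.

## 1 Introduction

Diffusion kernels allow a learning algorithm to use the geometry of the space in which the data lie, and it is natural to ask how that geometry controls the capacity of the hypothesis class. Lafferty and Lebanon (2004, Theorem 4) studied this question for the Dirichlet heat kernel $K_t$ on a compact $d$-dimensional manifold with volume $V$ and non-negative Ricci curvature. They bounded the covering numbers of the unit ball of the kernel space by

$$\log\mathcal N(\epsilon)=O\Big(Vt^{-d/2}\log^{\frac{d+2}{2}}(1/\epsilon)\Big).\tag{1}$$

Their argument uses a theorem of Guo et al. (2002) that assumes uniformly bounded eigenfunctions, an assumption which already fails on a Euclidean disc. The implied constant is also unspecified. This matters in the motivating application to text, where $d$ is the size of a vocabulary.

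The closest later result is due to Castillo, Kerkyacharian and Picard (2014, Theorem 1). They work on compact doubling spaces with conservative heat kernels satisfying Gaussian and Hölder estimates. On a closed manifold they show that (1) has the correct order, provided that $\epsilon$ is small and $t$ is at least a fixed power of $\epsilon$. Their constants depend on the space. Takhanov (2022) gives spectral bounds for general kernels, where the uniform upper bound also involves the Mercer remainder and an entropy integral. For the Euclidean Gaussian kernel, Kühn (2011) found the order as $\epsilon\to0$, and Steinwart and Fischer (2021) gave upper bounds that are explicit in the dimension. Zonal kernels are treated by Gonzalez and Jordão (2024).

In this paper we prove a two-sided bound that is uniform in the accuracy, the time, the dimension and the manifold. Let $T_\nu$ be the integral operator with kernel $K_t$ on $L^2(\nu)$, and set

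$$\mathcal D(\epsilon)=\sup_\nu\ \det\big(I+\epsilon^{-2}T_\nu\big)^{1/2},\tag{2}$$

where $\nu$ ranges over probability measures. For every closed manifold of non-negative Ricci curvature and all $t,\epsilon>0$, we show that

$$\tfrac13\,\mathcal D(\epsilon)\le\mathcal N(\epsilon)\le\mathcal D(\epsilon/\kappa),\qquad \kappa^2=C\big(d\log 3d+\log(1+V\epsilon^2)\big),\tag{3}$$

with $C$ an absolute constant. The comparison is between the covering numbers themselves, so no factor is lost in front of their logarithms. The manifold may be arbitrarily collapsed, and the order of $\kappa$ is optimal. The general form of the theorem covers all compact manifolds with smooth boundary. It gives (1) with explicit constants and with no relation imposed between $t$ and $\epsilon$.

The quantity $\log\mathcal D$ is a form of the maximal information gain (Srinivas et al., 2010; Janz et al., 2026). We use it through the optimality condition of Kiefer and Wolfowitz (1960); kernel D-optimal designs have also been applied to sampling widths by Neumayer and Ullrich (2026). The passage from Gaussian small ball probabilities to covering numbers is that of Kuelbs and Li (1993). From Gluskin (1989) we take the idea that a correlation inequality charges only the logarithm of the ratio between the number of constraints and the dimension. The new step is to divide the manifold into cells of varying size. On each cell a certain Gaussian process has a controlled supremum, and the number of cells is controlled by the effective dimension of the optimal design.

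Section 2 gives the geometric assumptions and the heat kernel estimates that we need, and Section 3 introduces the optimal design. Section 4 proves the main theorem, shows that it is sharp, and derives explicit spectral bounds. Section 5 treats the multinomial family, and Section 6 discusses the scope of the results.

## 2 Geometric Setting and Heat Kernel Estimates

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. They never depend on the dimension.

### 2.1 Basic Assumptions

Let $M$ be a connected Riemannian manifold of dimension $d\ge1$, complete as a metric space, and possibly with boundary or corners. Write $\rho$ for its distance and $v(x,r)$ for the volume of the open ball $B(x,r)$. Let $p_s$ be its heat kernel, with Neumann conditions on $\partial M$.

The data lie in a non-empty bounded open set $\Omega\subset M$ of volume $V$. Let $\Delta$ be the Laplacian on $L^2(\Omega)$ obtained by closing the form $\int|\nabla f|^2$ on Lipschitz functions with compact support in $\Omega$. Put $P_z=e^{z\Delta}$, and let $K_s$ be the kernel of $P_s$. Then $0\le K_s\le p_s$ and $\int p_s(x,y)\,dy\le1$. For compact $M$, the choice $\Omega=M$ gives the closed or Neumann problem, and $\Omega=M\setminus\partial M$ gives the Dirichlet problem.

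We assume that there are numbers $a,b\ge1$ with the following properties.

- **(G1)** $v(x,R)\le b\,(R/r)^d\,v(x,r)$ for all $x\in M$ and $0<r\le R$.
- **(G2)** $p_s(x,\cdot)\le b\,2^d\,p_{2s}(y,\cdot)$ whenever $\rho(x,y)\le\sqrt s$.
- **(G3)** For $x\in\Omega$ and $0<r\le\operatorname{diam}\Omega$, the set $\Omega\cap B(x,r)$ contains a ball of $M$ of radius $r/a$.

Condition (G3) holds with $a=1$ when $\Omega=M$. It holds with some finite $a$ for the interior of any compact manifold with smooth boundary. For the other two conditions we quote standard results.

**Theorem 1** *Suppose that $M$ has non-negative Ricci curvature, and either has no boundary or is compact with smooth convex boundary. Then (G1) and (G2) hold with $b=1$. On any compact manifold with smooth or empty boundary, they hold with some finite $b$.*

The first assertion follows from Bishop–Gromov comparison and the inequality $p_s(x,\cdot)\le2^{d/2}e^{\rho(x,y)^2/4s}p_{2s}(y,\cdot)$ of Li and Yau (1986). The second follows from compactness and the parabolic Harnack inequality; see Sturm (1996).

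The geometry will enter the change of scale through the number

$$Q=d\log(3ad)+\log b.$$

Note that $Q>d$. Since $(Q/d)^d\le e^Q$, we have

$$b(3ad)^d=e^Q,\qquad b(3aQ)^d\le e^{2Q}.\tag{4}$$

### 2.2 The Heat Kernel in Complex Time

We use the method of exponential weights of Davies (1989). If $\chi$ is real, bounded and $\alpha$-Lipschitz, then

$$\|e^{\chi}P_ze^{-\chi}\|_{2\to2}\le\exp\big(\alpha^2|z|^2/\operatorname{Re}z\big),\qquad\operatorname{Re}z>0.\tag{5}$$

To see this, put $J(r)=\|e^\chi P_{rz}f\|_2^2$ and $X=\|e^\chi\nabla P_{rz}f\|_2$. Then

$$J'\le-2(\operatorname{Re}z)X^2+4\alpha|z|X\sqrt J\le2\alpha^2|z|^2J/\operatorname{Re}z,$$

and we integrate over $0\le r\le1$. The same proof applies to the semigroup of $M$, and truncation allows unbounded $\chi\ge0$. Taking $\chi=(r/2t)\operatorname{dist}(\cdot,\operatorname{supp}f)$ gives Gaffney's inequality

$$|\langle P_tf,g\rangle|\le e^{-r^2/4t}\|f\|_2\|g\|_2\quad\text{if }\operatorname{dist}(\operatorname{supp}f,\operatorname{supp}g)\ge r.\tag{6}$$

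Estimates of the next kind are known; see Carron et al. (2002). We include a proof because the size of the constants is essential here.

**Lemma 2** *For $s>0$ and $\operatorname{Re}z>0$:*

1. $p_s(x,y)\le e^Q/v(x,\sqrt s)$;
2. $\int_M p_s(x,y)\,e^{\rho(x,y)/\sqrt s}\,dy\le e^{CQ}$;
3. $\|P_z\|_{\infty\to\infty}\le e^{CQ}\,(|z|/\operatorname{Re}z)^{d/2}$.

**Proof** Write $B=B(x,\sqrt s)$ and $v=v(x,\sqrt s)$. Averaging (G2) gives

$$p_s(x,\cdot)\le e^Qv^{-1}\int_Bp_{2s}(y,\cdot)\,dy.$$

This proves part 1. Combined with (5) on $M$, it also gives

$$\|e^{\alpha\rho(x,\cdot)}p_s(x,\cdot)\|_2\le e^{Q+2\alpha^2s+\alpha\sqrt s}\,v^{-1/2}.\tag{7}$$

If $0<\alpha\sqrt s\le1$, then (G1) and $k^d\le d!\,e^k$ show that

$$\|e^{-\alpha\rho(x,\cdot)}\|_2^2\le\sum_{k\ge1}e^{2-2k}\,v(x,k/\alpha)\le Ce^Q(\alpha\sqrt s)^{-d}\,v.\tag{8}$$

Part 2 follows by Cauchy–Schwarz, with $\alpha=2/\sqrt s$ in (7) and $\alpha=1/\sqrt s$ in (8).

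For part 3, take $s=\frac12\operatorname{Re}z$ and $\alpha=\sqrt s/|z|$. The kernel of $P_z$ at $x$ is $P_{z-s}K_s(x,\cdot)$. By (5) and (7), its product with $e^{\alpha\rho(x,\cdot)}$ has $L^2$ norm at most $Ce^Qv^{-1/2}$. Cauchy–Schwarz and (8) now bound its $L^1$ norm as required. ■

By part 1 and (G1), each $K_s$ is bounded. Hence $P_s$ is of trace class and maps $L^2(\Omega)$ boundedly into the bounded continuous functions.

## 3 Kernel Classes and Optimal Designs

Fix $t>0$. The features $\phi_x=K_{t/2}(x,\cdot)\in L^2(\Omega)$ satisfy $\langle\phi_x,\phi_y\rangle=K_t(x,y)$. The unit ball of the kernel space is therefore

$$\mathcal F=\{x\mapsto\langle w,\phi_x\rangle:\|w\|_2\le1\}=\{P_{t/2}w:\|w\|_2\le1\}.$$

For a finite sample $\boldsymbol x=(x_1,\dots,x_m)$, let $\mathcal N(\epsilon,\mathcal F(\boldsymbol x))$ be the least number of closed $\ell_\infty^m$ balls of radius $\epsilon$ covering the restriction of $\mathcal F$ to $\boldsymbol x$. Define

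$$\mathcal N(\epsilon)=\sup_{m,\,\boldsymbol x}\mathcal N(\epsilon,\mathcal F(\boldsymbol x)).$$

The centers may be taken uniformly bounded, so by Tychonoff's theorem this is also the covering number of $\mathcal F$ in $\ell_\infty(\Omega)$. For weight vectors of norm at most $R$, one replaces $\epsilon$ by $\epsilon/R$.

The operator $S_\nu=\int\phi_x\otimes\phi_x\,d\nu(x)$ has the same non-zero eigenvalues as $T_\nu$. The features form a precompact set, because $\phi_x=P_{t/4}K_{t/4}(x,\cdot)$ and $P_{t/4}$ is compact. Thus the closed convex hull $\mathcal S$ of the operators $\phi_x\otimes\phi_x$ is compact in trace norm. Since the determinant is continuous in that norm,

$$\mathcal D(\delta)^2=\max_{S\in\mathcal S}\det(I+\delta^{-2}S),$$

and finitely supported measures suffice in (2).

Given $\delta>0$, choose a maximizer $S$ and put

$$A=I+\delta^{-2}S,\qquad n=\operatorname{tr}(I-A^{-1}),\qquad\sigma^2=\delta^2n.\tag{9}$$

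The number $n$ is the effective dimension of the design. The first assertion below is the Kiefer–Wolfowitz condition.

**Lemma 3** *We have $\|A^{-1/2}\phi_x\|_2\le\sigma$ for every $x\in\Omega$. Moreover, $e^n\mathcal D(\delta)\le\mathcal D(\delta/e)$.*

**Proof** The derivative of the log determinant at $S$ in the direction $\phi_x\otimes\phi_x-S$ is non-positive. Hence $\langle\phi_x,A^{-1}\phi_x\rangle\le\operatorname{tr}(A^{-1}S)=\sigma^2$.

If $y$ is an eigenvalue of $\delta^{-2}S$ and $q=y/(1+y)$, then

$$\frac{1+e^2y}{1+y}=1-q+qe^2\ge e^{2q}.$$

Multiplying over the eigenvalues proves the second assertion. ■

Let $(e_j)$ be an orthonormal eigenbasis of $A$, with eigenvalues $\alpha_j\ge1$. Let $(\xi_j)$ be independent standard normal variables, and define

$$G=\sum_j\xi_jP_{t/2}e_j,\qquad W_r=\sum_j\alpha_j^{-1/2}\xi_jP_re_j\quad(r>0),\qquad W=W_{t/2}.$$

These series converge uniformly almost surely, because $P_{r/2}$ is Hilbert–Schmidt and is bounded from $L^2$ to $L^\infty$. We have $W_{r+s}=P_sW_r$, and Lemma 3 gives $\operatorname{Var}W(x)\le\sigma^2$.

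The law of $(\alpha_j^{-1/2}\xi_j)$ has density $\prod_j\alpha_j^{1/2}e^{-(\alpha_j-1)\xi_j^2/2}\le\mathcal D(\delta)$ with respect to the law of $(\xi_j)$. Consequently, for every measurable set $E$ of functions,

$$\mathbb P(W\in E)\le\mathcal D(\delta)\,\mathbb P(G\in E).\tag{10}$$

## 4 Determinant Bounds on Covering Numbers

We first recall three facts about Gaussian measures: the concentration inequality of Borell (1975), the correlation inequality of Royen (2014), and the consequence of the Cameron–Martin formula used by Kuelbs and Li (1993).

**Theorem 4** *Let $Y$ be a centered Gaussian vector in $\mathbb R^m$, and let $E_1,\dots,E_k$ be closed convex sets symmetric about the origin.*

1. *If $\operatorname{Var}Y_i\le\sigma^2$ for all $i$, then $\mathbb P(\|Y\|_\infty>\mathbb E\|Y\|_\infty+r)\le e^{-r^2/2\sigma^2}$ for $r>0$.*
2. $\mathbb P(Y\in\bigcap_iE_i)\ge\prod_i\mathbb P(Y\in E_i)$.
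3. *If $h$ has norm at most $r$ in the kernel space of the covariance of $Y$, then $\mathbb P(Y\in h+E_1)\ge e^{-r^2/2}\,\mathbb P(Y\in E_1)$.*

Our main result is the following. By Theorem 1, it contains (3) as the case $a=b=1$.

**Theorem 5** *There is an absolute constant $C$ such that, under (G1)–(G3), for all $t>0$ and $\epsilon>0$,*

$$\tfrac13\,\mathcal D(\epsilon)\le\mathcal N(\epsilon)\le\mathcal D(\epsilon/\kappa),\qquad\kappa^2=C\big(Q+\log(1+V\epsilon^2)\big).\tag{11}$$

The proof occupies Sections 4.1–4.4.

### 4.1 The Lower Bound

This half uses no geometry. Let $\omega_m$ be the volume of the Euclidean unit ball in $\mathbb R^m$. The set $\mathcal F(\boldsymbol x)$ is an ellipsoid of volume $\omega_m\det[K_t(x_i,x_j)]^{1/2}$, and it is covered by $\mathcal N(\epsilon)$ cubes of side $2\epsilon$. Hence

$$\epsilon^{-2m}\det[K_t(x_i,x_j)]\le\mathcal N(\epsilon)^2\,4^m/\omega_m^2.$$

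By log-convexity of the Gamma function,

$$m!\,\omega_m^2=\frac{\pi^m\,m!}{\Gamma(m/2+1)^2}\ge\pi^m\binom m{\lfloor m/2\rfloor}\ge\frac{(2\pi)^m}{m+1}.$$

For finitely supported $\nu$, expansion in principal minors now gives

$$\det(I+\epsilon^{-2}T_\nu)=\sum_{m\ge0}\frac{\epsilon^{-2m}}{m!}\int\det[K_t(x_i,x_j)]\,d\nu^m\le\mathcal N(\epsilon)^2\sum_{m\ge0}(m+1)\Big(\frac2\pi\Big)^m.$$

The last sum equals $(1-2/\pi)^{-2}<9$. This proves the lower bound in (11).

### 4.2 The Supremum over a Cell

Fix $\delta>0$, use the notation (9), and suppose that $n\ge1/2$. Put

$$L_0=1000\,Q,\qquad L(x)=\max\Big\{L_0,\ \log\frac1{\sigma^2v(x,\sqrt t)}\Big\}.$$

Since $B(y,\sqrt t)\subset B(x,\sqrt t+\rho(x,y))$, condition (G1) implies

$$|L(x)-L(y)|\le\log b+d\log\big(1+\rho(x,y)/\sqrt t\big).\tag{12}$$

The *cell* at $x\in\Omega$ is the set

$$\mathcal C_x=\Omega\cap B\big(x,\ Q^{-1}\sqrt{t/L(x)}\big).$$

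**Lemma 6** *For every $x\in\Omega$, we have $\mathbb E\sup_{\mathcal C_x}|W|\le C\sigma\sqrt Q$.*

**Proof** Put $\tau=t/L(x)$ and $s=\tau/Q^2$. We first show that running the heat flow backward for time $s$ increases the variance of $W$ near $x$ by only a constant factor.

Let $w=A^{-1/2}g$ with $\|g\|_2\le1$. Then $\|w\|_2\le1$, and $\|P_{t/2}w\|_\infty\le\sigma$ by Lemma 3. For $y\in\Omega$, consider

$$h(z)=(P_{t/2+z}w)(y),$$

which is holomorphic for $\operatorname{Re}z>-t/2$. It satisfies three bounds:

$$\begin{aligned}
|h(z)|&\le K_{t/2}(y,y)^{1/2}\le\sigma e^{Q+L(y)/2}&&\text{if }\operatorname{Re}z\ge-t/4,\\
|h(z)|&\le\sigma e^{CQ}(|z|/\tau)^{d/2}&&\text{if }\operatorname{Re}z=\tau,\\
|h(z)|&\le\sigma&&\text{if }z\in[0,\infty).
\end{aligned}$$

The first follows from $h(z)=\langle P_{t/4+z}w,K_{t/4}(y,\cdot)\rangle$, Lemma 2(1) and (G1). The second is Lemma 2(3). The third holds because the heat semigroup contracts $L^\infty$.

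Apply the three lines theorem to the bounded function $h(z)(2-z/\tau)^{-d/2}$ on the strip $-t/4\le\operatorname{Re}z\le\tau$. In the strip we have $|2-z/\tau|\ge1$, and on its right edge we have $|2-z/\tau|=|z|/\tau$. For $|z|\le\tau$, the left edge has weight at most $8\tau/t=8/L(x)$, and $|2-z/\tau|\le3$. Thus

$$|h(z)|\le\sigma\exp\big(CQ+4L(y)/L(x)\big),\qquad|z|\le\tau.\tag{13}$$

Next consider $h(\tau\zeta^2)$ on the upper half of the unit disc. It is bounded by $\sigma$ on the diameter and by (13) on the arc. The harmonic measure of the arc at $\zeta=i/Q$ is $\frac4\pi\arctan(1/Q)\le2/Q$. Also, (12) gives $L(y)/L(x)\le2+\rho(x,y)/\sqrt t$. The two constants theorem therefore yields

$$|h(-s)|\le C\sigma\exp\Big(\frac{8\rho(x,y)}{Q\sqrt t}\Big).\tag{14}$$

The supremum of the left side over $g$ is the standard deviation of $W_{t/2-s}(y)$.

We now run the flow forward again. Let $q=2Q$. For $x'\in\mathcal C_x$, Jensen's inequality and (G2) give

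$$|W(x')|^q\le\int_\Omega K_s(x',y)|W_{t/2-s}(y)|^q\,dy\le e^Q\int_\Omega p_{2s}(x,y)|W_{t/2-s}(y)|^q\,dy.$$

The right side does not depend on $x'$. By (14) and the Gaussian moment bound,

$$\mathbb E\sup_{\mathcal C_x}|W|^q\le e^Q(C\sigma\sqrt q)^q\int_M p_{2s}(x,y)\,e^{16\rho(x,y)/\sqrt t}\,dy.$$

Since $t/s\ge1000$, we have $16/\sqrt t\le1/\sqrt{2s}$. The integral is thus at most $e^{CQ}$ by Lemma 2(2). Taking $q$th roots completes the proof. ■

### 4.3 Counting the Cells

The cells are small where $L$ is large, and $L$ may vary widely on a collapsed manifold. The next lemma shows that many small cells force a large effective dimension.

**Lemma 7** *The set $\Omega$ can be covered by at most $e^{CQ}\,n\,(1+V\delta^2)$ cells.*

**Proof** For $k\ge0$, put

$$L_k=2^kL_0,\qquad\Omega_k=\{x\in\Omega:L_k\le L(x)<2L_k\},\qquad R_k=25\,aQ\sqrt{t/L_k}.$$

Only finitely many layers $\Omega_k$ are non-empty, and $R_k\le aQ\sqrt t$. By (4) and (12),

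$$|L(x)-L(y)|\le2Q\quad\text{if }\rho(x,y)\le aQ\sqrt t.\tag{15}$$

Let $X_k$ be a maximal subset of $\Omega_k$ with mutual distances at least $2R_k$. Cells centered in $\Omega_k$ have radius at least $r_k=Q^{-1}\sqrt{t/(2L_k)}$. By (G1), an $r_k$-separated subset of a ball of radius $2R_k$ has at most $b(10R_k/r_k)^d$ points, and this is at most $e^{CQ}$ by (4). Hence $e^{CQ}\sum_k|X_k|$ cells cover $\Omega$. Since $n\ge1/2$, it suffices to prove

$$\sum_k|X_k|\le2+e^{CQ}\sigma^2V+4n.\tag{16}$$

*Layers with $R_k>\operatorname{diam}\Omega$.* Each of these has $|X_k|\le1$. If there is such a layer, then (15) applies to all pairs of points of $\Omega$, so at most two layers are non-empty. These layers therefore contribute at most $2$, and we discard them.

For each remaining $x\in X_k$, use (G3) to choose a ball $U_x\subset\Omega\cap B(x,R_k)$ of radius $R_k/a$. Within one layer these balls are disjoint.

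*The layer $k=0$.* We have $\sqrt t\le2R_0$, so enlarging the radius of $U_x$ by a factor $3a$ gives a ball containing $B(x,\sqrt t)$. Thus

$$\operatorname{vol}U_x\ge e^{-Q}v(x,\sqrt t)\ge e^{-Q-2L_0}\sigma^{-2}.$$

It follows that $|X_0|\le e^{CQ}\sigma^2V$.

*The layers $k\ge1$.* Here $\sigma^2v(x,\sqrt t)=e^{-L(x)}$, so (G1) and (4) give

$$\sigma^2\operatorname{vol}U_x\le e^{2Q-L_k}\le e^{-L_k/2}.\tag{17}$$

We place a test function in each ball $U_x=B(y,r)$. Divide $[r/4,r/2]$ into $\lceil Q\rceil$ equal intervals. Since $v(y,r/2)\le e^Qv(y,r/4)$, one of these intervals, say $[r',r'']$, satisfies $v(y,r'')\le e\,v(y,r')$. Take the radial function that equals one up to distance $r'$ and decreases linearly to zero at $r''$, and normalize it in $L^2$. The resulting function $\psi_x$ has compact support in $U_x$, and

$$\int|\nabla\psi_x|^2\le(e-1)\Big(\frac{4\lceil Q\rceil}r\Big)^2\le\frac{128\,Q^2}{r^2}\le\frac{L_k}{4t}.$$

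The supports within a layer are disjoint, so every linear combination $f_k$ of $\{\psi_x:x\in X_k\}$ obeys the same bound on its Rayleigh quotient. Jensen's inequality for the spectral measure of $f_k$ then gives

$$\langle P_tf_k,f_k\rangle\ge e^{-L_k/4}\|f_k\|_2^2.\tag{18}$$

Next we show that non-adjacent layers hardly interact. Let $l\ge k+2$, and let $y$ and $y'$ lie in balls belonging to layers $k$ and $l$ respectively. By (12) and (15),

$$d\log\big(1+\rho(y,y')/\sqrt t\big)\ge L_l-2L_k-5Q\ge L_l/4.$$

Since $L_l\ge1000\,d\log3d$, we have $e^{L_l/4d}\ge(3d)^{125}L_l/(8d)\ge2L_l$. Hence $\rho(y,y')\ge L_l\sqrt t$, and (6) gives

$$|\langle P_tf_k,f_l\rangle|\le e^{-L_k-L_l}\|f_k\|_2\|f_l\|_2.\tag{19}$$

Now keep only the layers $k\ge1$ of one parity, and let $m$ be the sum of their cardinalities $|X_k|$. By (18), (19) and Cauchy–Schwarz,

$$\Big\|P_{t/2}\sum_kf_k\Big\|_2^2\ge\sum_ke^{-L_k/4}\|f_k\|_2^2-\Big(\sum_ke^{-L_k}\|f_k\|_2\Big)^2\ge\frac12\sum_ke^{-L_k/4}\|f_k\|_2^2.$$

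Therefore the $m$ vectors

$$g_x=\sqrt2\,e^{L_k/8}P_{t/2}\psi_x,\qquad x\in X_k,$$

have Gram matrix at least $I$. The orthogonal projection $\Pi$ onto their span thus has rank $m$ and satisfies $\Pi\le\sum_xg_x\otimes g_x$.

On the other hand, $P_{t/2}\psi_x=\int\psi_x(y)\phi_y\,dy$. Lemma 3, the bound $\|\psi_x\|_1^2\le\operatorname{vol}U_x$ and (17) show that

$$\langle g_x,A^{-1}g_x\rangle\le2e^{L_k/4}\sigma^2\|\psi_x\|_1^2\le2e^{-L_k/4}\le\tfrac12.$$

It follows that $\operatorname{tr}(\Pi A^{-1})\le m/2$, and so

$$n\ge\operatorname{tr}\big(\Pi(I-A^{-1})\big)\ge m/2.$$

The two parities together contribute at most $4n$, which proves (16). ■

### 4.4 The Upper Bound

Given $\epsilon>0$, put

$$u^2=C_1\big(Q+\log(1+V\epsilon^2)\big),\qquad\delta=\frac{\epsilon}{2u}\le\epsilon,$$

where $C_1$ is a sufficiently large absolute constant. Define $A$, $n$ and $\sigma$ by (9).

If $n<1/2$, then $A^{-1}\ge\frac12I$, and Lemma 3 gives $\|\phi_x\|_2^2\le2\delta^2n<\epsilon^2$ for all $x$. In that case $\mathcal N(\epsilon)=1$ and there is nothing to prove.

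Suppose that $n\ge1/2$. Fix a finite sample $\boldsymbol x$, and let $E=\{f:\max_i|f(x_i)|\le u\sigma\}$. By Lemma 6 and Theorem 4(1), the probability that $|W|$ exceeds $u\sigma$ at some sample point of a given cell is at most $e^{-u^2/8}\le1/2$. Lemma 7 and Theorem 4(2) then give

$$\mathbb P(W\in E)\ge\exp\big(-2e^{CQ}n(1+V\delta^2)\,e^{-u^2/8}\big)\ge e^{-n/2},$$

by the choice of $C_1$. By (10), it follows that $\mathbb P(G\in E)\ge e^{-n/2}/\mathcal D(\delta)$.

Let $f_1,\dots,f_N\in\mathcal F$ be a maximal family whose mutual distances on $\boldsymbol x$ exceed $\epsilon$. Such a family is an $\epsilon$-cover of $\mathcal F(\boldsymbol x)$. Since $u\sigma=\epsilon\sqrt n/2$, the sets $\sqrt nf_i+E$ are disjoint. The process $G$ has covariance $K_t$, so Theorem 4(3) yields

$$1\ge\sum_{i=1}^N\mathbb P(G\in\sqrt nf_i+E)\ge\frac{Ne^{-n}}{\mathcal D(\delta)}.$$

Lemma 3 now gives $N\le\mathcal D(\delta/e)$. This bound does not depend on the sample, so (11) holds with $\kappa=2eu$. The proof of Theorem 5 is complete. ■

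### 4.5 Optimality of the Change of Scale

Both terms of $\kappa$ are needed, even on the flat torus. The argument is a continuous version of the counting of sparse vectors used by Schütt (1984). The term $d\log d$ arises from the information carried by the position of each bump.

**Theorem 8** *Let $\Omega=M=\mathbb R^d/\mathbb Z^d$, so that $V=a=b=1$. For each $d\ge1$ and $\epsilon\ge1$, and all sufficiently small $t$,*

$$\log\mathcal N(\epsilon)\ge c\,(4\pi t)^{-d/2}\,\frac{d\log3d+\log(1+\epsilon^2)}{\epsilon^2}.\tag{20}$$

*For such $t$, the inequality $\mathcal N(\epsilon)\le\mathcal D(\epsilon/\kappa)$ forces $\kappa^2\ge c\,(d\log3d+\log(1+\epsilon^2))$.*

**Proof** Write $k_t=K_t(x,x)$, so that $k_t\sim(4\pi t)^{-d/2}$ as $t\to0$. Since $\operatorname{tr}T_\nu=k_t$, we have $\log\mathcal D(\epsilon/\kappa)\le k_t\kappa^2/(2\epsilon^2)$. It therefore suffices to prove (20).

There is a number $\lambda\ge c\,d\log3d$ such that

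$$\sum_{q\ge2}\frac{\lambda^q}{q!}\,q^{-d/2}<\lambda.\tag{21}$$

For large $d$, take $\lambda=\frac14d\log d$. The terms with $q\ge\sqrt d$ sum to at most $e^\lambda d^{-d/4}=1$, and the others sum to at most $e\lambda^{\sqrt d}2^{-d/2}$, which tends to zero. For the finitely many remaining $d$, take $\lambda=1$.

Put $\eta=1/(128\epsilon^2)$ and $m=\lfloor\eta k_t\rfloor$. For independent uniform points $y_1,\dots,y_m$, define

$$F_{\boldsymbol y}=k_t^{-1}\sum_{i=1}^mK_t(\cdot,y_i).$$

Then $F_{\boldsymbol y}\ge0$ and $F_{\boldsymbol y}(y_i)\ge1$. The expected squared kernel norm of $F_{\boldsymbol y}$ is at most $m/k_t+m^2/k_t^2\le2\eta$. Hence $4\epsilon F_{\boldsymbol y}\in\mathcal F$ with probability at least $3/4$.

The kernel $K_t$ is a periodized Gaussian. For integers $q\ge1$, the quantities $k_t\int(K_t(x,y)/k_t)^q\,dy$ are at most one, do not depend on $x$, and tend to $q^{-d/2}$ as $t\to0$. By independence, dominated convergence and (21), for small $t$ we have

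$$\mathbb Ee^{\lambda F_{\boldsymbol y}(x)}\le\exp\Big(m\int\big(e^{\lambda K_t(x,y)/k_t}-1\big)dy\Big)\le e^{2\eta\lambda}.$$

Using $re^{r/2}\le e^r-1\le re^r$ for $r\ge0$, we obtain

$$\mathbb P\big(F_{\boldsymbol y}(x)\ge\tfrac12\big)\le\frac{e^{2\eta\lambda}-1}{e^{\lambda/2}-1}\le4\eta e^{-\lambda/8}.$$

Call $\boldsymbol y$ *good* if $4\epsilon F_{\boldsymbol y}\in\mathcal F$ and $\operatorname{vol}\{F_{\boldsymbol y}\ge\frac12\}\le16\eta e^{-\lambda/8}$. By Markov's inequality, the good tuples have measure at least $1/2$.

Suppose that $\boldsymbol y$ is good, and that $4\epsilon F_{\boldsymbol y}$ and $4\epsilon F_{\boldsymbol y'}$ lie in the same uniform ball of radius $\epsilon$. Then $\|F_{\boldsymbol y}-F_{\boldsymbol y'}\|_\infty\le\frac12$, so every $y_i'$ belongs to $\{F_{\boldsymbol y}\ge\frac12\}$. One ball thus accounts for good tuples of measure at most $(16\eta e^{-\lambda/8})^m$. Therefore

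$$\mathcal N(\epsilon)\ge\tfrac12\big(8\epsilon^2e^{\lambda/8}\big)^m,$$

which gives (20) for small $t$. ■

### 4.6 Spectral Bounds

We now express the result in terms of the eigenvalues $\mu_j$ of $-\Delta$. Put

$$\Sigma(\gamma)=\frac12\sum_j\log(1+\gamma e^{-t\mu_j}),\qquad\beta=\sup_{s\le t,\ x\in\Omega}(4\pi s)^{d/2}K_s(x,x),\qquad Z=\frac{\beta V}{(4\pi t)^{d/2}}.$$

The number $\beta$ is finite by Lemma 2(1) and (G1). It is at most one for a Euclidean domain with Dirichlet conditions. For the Dirichlet problem on a compact manifold with non-empty boundary it is bounded independently of $t$, because the kernel decays exponentially for large times.

**Corollary 9** *Let $\kappa$ be as in Theorem 5, and put $\gamma=\kappa^2/(V\epsilon^2)$. For all $t,\epsilon>0$ and $0<\theta\le1$,*

$$\Sigma\Big(\frac1{V\epsilon^2}\Big)-\log3\ \le\ \log\mathcal N(\epsilon)\ \le\ \Sigma(\gamma)+\tfrac12Z\gamma^\theta\theta^{-d/2}.\tag{22}$$

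*The last term can be omitted if $\Omega=M$ is homogeneous. In every case,*

$$\log\mathcal N(\epsilon)\le\frac{\beta V}{(4\pi t)^{d/2}}\times\begin{cases}\gamma&\text{for all }\gamma,\\[4pt]\Big(\dfrac{2e\log\gamma}{d+2}\Big)^{\frac{d+2}2}&\text{if }\log\gamma\ge\frac{d+2}2.\end{cases}\tag{23}$$

**Proof** Normalized volume corresponds to $S_0=P_t/V$, which gives the lower bound. Put $\delta=\epsilon/\kappa$ and $A_0=I+\delta^{-2}S_0=I+\gamma P_t$. By concavity of the log determinant,

$$\log\det(I+\delta^{-2}S_\nu)\le2\Sigma(\gamma)+\delta^{-2}\operatorname{tr}\big(A_0^{-1}(S_\nu-S_0)\big).\tag{24}$$

Let $\varphi_j$ be orthonormal eigenfunctions of $-\Delta$. Since $y/(1+y)\le y^\theta$,

$$\delta^{-2}\langle\phi_x,A_0^{-1}\phi_x\rangle=V\sum_j\frac{\gamma e^{-t\mu_j}}{1+\gamma e^{-t\mu_j}}\varphi_j(x)^2\le V\gamma^\theta K_{\theta t}(x,x)\le Z\gamma^\theta\theta^{-d/2}.$$

Together with Theorem 5, this proves (22). On a homogeneous space the left side does not depend on $x$, so the trace in (24) vanishes.

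Finally, $\log(1+y)\le y^\theta/\theta$ gives $\Sigma(\gamma)\le\frac12Z\gamma^\theta\theta^{-d/2-1}$. Hence $\log\mathcal N(\epsilon)\le Z\gamma^\theta\theta^{-d/2-1}$. Taking $\theta=1$ or $\theta=(d+2)/(2\log\gamma)$ yields (23). ■

The second line of (23) implies (1), without assumptions on the curvature or the eigenfunctions. The constant in (1) cannot depend on the dimension alone. For example, the flat cylinder $(0,1)\times(\mathbb R/h\mathbb Z)$ has $V=h$ and lowest Dirichlet eigenvalue $\pi^2$. As $h\to0$ with $t$ and $\epsilon$ fixed, the lower bound in (22) tends to infinity, while the expression on the right of (1) tends to zero.

## 5 Multinomial Diffusion Kernels in High Dimension

Under the Fisher metric, the $d$-dimensional multinomial simplex is isometric to the positive orthant of a sphere of radius two. Lafferty and Lebanon (2004) round its corners in order to apply their bounds. Conditions (G1)–(G3) can be checked on the simplex itself.

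**Corollary 10** *For the Dirichlet or Neumann heat kernel on the multinomial simplex, (3) holds for all $d\ge1$ and all $t,\epsilon>0$.*

**Proof** The conditions are invariant under scaling, so we work on the unit sphere.

For Neumann conditions, let $\Omega=M$ be the closed orthant. It is geodesically convex, so polar coordinates show that $v(x,r)/r^d$ is non-increasing. Its heat kernel is the sum of the spherical heat kernel over all coordinate sign changes of the second argument. It therefore inherits (G2) from the sphere, and we may take $a=b=1$.

For Dirichlet conditions, let $M$ be the sphere and $\Omega$ the open orthant, so that $b=1$. Given $x\in\Omega$ and $r\le\pi/2$, let $y$ be the unit vector in the direction of

$$x+\frac r{4\sqrt{d+1}}\,(1,\dots,1).$$

Then $\rho(x,y)\le r/4$, and every coordinate of $y$ is at least $r/(6\sqrt{d+1})$. The distance from $y$ to the $i$th coordinate equator is $\arcsin y_i\ge y_i$. Hence (G3) holds with $a=6\sqrt{d+1}$, and $Q\le Cd\log3d$. ■

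Since $\mathcal D(\epsilon/\kappa)\le\mathcal D(\epsilon)^{\kappa^2}$, the single number $\log\mathcal D(\epsilon)$ determines the log covering number for $V\epsilon^2\le1$ within a factor $O(d\log 3d)$ and an additive constant.

The result also describes a range of accuracies that (1) does not detect. For the Dirichlet simplex, domination by the spherical kernel gives $\limsup_{t\to0}\beta\le1$. Weyl's law gives

$$\lim_{t\to0}\frac{(4\pi t)^{d/2}}V\,\Sigma(\gamma)=\frac1{2\Gamma(d/2)}\int_0^\infty\log(1+\gamma e^{-y})\,y^{d/2-1}\,dy.$$

If $\gamma\le e^{d/2}$, then $\log(1+\gamma e^{-y})\ge\frac12\gamma e^{-y}$ for $y\ge d/2$. A Gamma variable of shape $d/2$ exceeds its mean with probability at least $c$, so the limit is at least $c\gamma$. By Corollary 9, for $e^{-d/2}\le V\epsilon^2\le1$ and all sufficiently small $t$,

$$\frac c{\epsilon^2}\le(4\pi t)^{d/2}\log\mathcal N(\epsilon)\le\frac{C\,d\log3d}{\epsilon^2}.$$

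For small diffusion times and a large vocabulary, the log covering number therefore grows like $\epsilon^{-2}$, up to the factor $d\log 3d$, over an exponentially long range. The polylogarithmic growth in (1) begins only beyond that range.

## 6 Discussion and Conclusion

Theorem 5 reduces the uniform covering problem for a heat kernel to a concave optimization over data distributions. On a homogeneous space the optimum is the volume measure, and the answer is a product over the spectrum. On a general manifold the optimal design adjusts to the local volumes, which is why no lower bound on the volume of balls is needed.

The determinant also retains the eigenvalues of the kernel operator that lie far below $\epsilon^2$. Volumetric lower bounds, such as those of Takhanov (2022), discard these eigenvalues. Theorem 8 shows that they can account for all of the uniform entropy: there, every eigenvalue for the volume measure is at most $\epsilon^2$.

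Some questions remain. We have not optimized the absolute constant in $\kappa$, and we do not claim that its dependence on $a$ and $b$ is sharp. The optimality of $\kappa$ is proved for $V\epsilon^2\ge1$. The covering numbers are taken over samples of arbitrary size, so a prescribed small sample may admit a better bound. Finally, the results concern the exact heat kernel. They do not cover the parametrix approximation used in text classification experiments, since the proof of the upper bound relies on the semigroup property.
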